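# The Price of Moving Devices Closer Together in Directional Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*—With omnidirectional antennas, moving devices closer together never increases the number of wireless chargers they need. This paper asks what happens in the directional model of Dai et al., where chargers have charging angle $A_s$, devices have receiving angle $A_o$, and a device may face any direction. Suppose that no pairwise distance grows. By what factor can the number of chargers needed for full utility increase? We assume that the received power varies by a bounded factor within a charger's sector. For $A_o\le\pi-\gamma$ with $\gamma>0$ fixed, we prove that the worst-case factor is $\Theta(\sqrt{A_o/A_s}+\log(4\pi/A_s))$. For $A_o\ge\pi$, it is $1/A_s$ up to a factor $O(\log^3(4\pi/A_s))$. The main tool is a Szemerédi–Trotter bound for thin tubes, with a linearly non-concentrated point set and evenly spread directions, that loses only a constant factor.**

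## I. Introduction

Directional antennas let a wireless charger concentrate its energy, but a device then receives power only when the two face each other. Dai et al. [1] modeled both antennas by sectors and studied charger placement for devices whose positions are known and whose orientations are uniformly random. In Section V-D of their paper, they drew the positions from a Gaussian distribution and observed that utility generally falls when either standard deviation grows.

This suggests a principle: devices that are closer together are easier to charge. When power is a decreasing function of distance alone, the principle is a theorem. By Kirszbraun's theorem [2], a contraction of the devices extends to a contraction of the plane, and we can apply the extension to the chargers. The extension does not respect angles, so it says nothing about directional antennas.

In this paper, we study the *price of contraction* $\rho$, the largest factor by which a contraction can increase the number of chargers needed for full utility. Suppose that the ratio $\lambda$ of the largest to the smallest power in a charger's sector is bounded. It is about $1.32$ in the simulations of [1]. For $A_o\le\pi-\gamma$ with $\gamma>0$ fixed, we prove

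$$\rho=\Theta\left(\sqrt{\frac{A_o}{A_s}}+\log\frac{4\pi}{A_s}\right).$$

Thus the principle holds up to a factor independent of the number of devices, but this factor is unbounded for narrow beams. It is logarithmic when the receivers are at least as directional as the chargers. The square-root term already arises when one coordinate is shrunk to zero.

There are two technical challenges. The first is that a contraction can destroy every alignment that a placement exploits, so the placement cannot simply be carried along. The second is that beams have positive width. Two beams can then share many devices, and the usual bounds on incidences between points and lines do not apply.

For the first challenge, we extract a sparse subset of the devices whose size bounds the cost of every contraction. For the second, we show that where many devices share the same two beams, many other beams usually pass nearby. We redistribute the edges of an incidence graph among these beams and then count crossings. Two explicit topologies show that the resulting bound is tight.

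## II. Related Work

**Charger and camera placement.** Dai et al. [1] give an approximation algorithm for a fixed set of points. When one charger suffices to saturate a device, full utility is the full-view coverage of Wang and Cao [3]. We know of no earlier bound on the effect of contractions in either setting.

**Monotonicity under contraction.** Kirszbraun's theorem [2] and the planar Kneser–Poulsen theorem [4] concern disks. Quantities defined by lines are less stable. Mattila [5] showed that smooth maps need not preserve the property of having projections of length zero in almost every direction.

**Incidences of tubes.** Consider about $1/w$ points with $O(r/w)$ of them in any disk of radius $r\ge w$. Suppose that each lies in $w^{-s}$ tubes of width $w$ with evenly spread directions. The Furstenberg set theorem of Ren and Wang [6], which allows far more general direction sets, gives at least $w^{-(1+3s)/2+\epsilon}$ tubes. Fu, Gan and Ren [7] treat even spacing by crossing numbers, in dual form, with logarithmic losses and a more rigid spacing hypothesis. Theirs is the closest earlier argument. In the setting just described, Theorem 4.1 gives $\Omega(w^{-(1+3s)/2})$ for each fixed $0<s<1$, and it recovers Córdoba's logarithmic bound [8] at $s=1$.

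We use Székely's crossing method [9]. The variance estimate in Lemma 4.3 is an elementary relative of the high–low method [10]. The new step is the redistribution of edges at an adaptively chosen scale.

**Extremal configurations.** Our first topology adapts the lattice example for Furstenberg sets [11]. The second adapts the digit construction of Kakeya sets [12]. Sets with projections of average length $O(1/\log(1/w))$ at scale $w$ appear in [13] and [14]; our example must also contract onto an arithmetic progression. Lemma 6.1 uses the martingale method of [15].

## III. Problem Formulation

### A. Network Model and Charging Model

Let $O$ be a nonempty finite set of points in the plane. A *device* $(o,\phi)$ has a position $o\in O$ and an orientation $\phi$. A *charger* $(s,\theta)$ may have any position and orientation, and several chargers may coincide. We write $a=A_s$ and $b=A_o$, both in $(0,2\pi]$, and scale lengths so that the charging range is $D=1$.

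The *beam* of $(s,\theta)$ consists of the points $o$ with $0<\|o-s\|\le1$ for which the direction of $o-s$ is within $a/2$ of $\theta$. Its *axis* is the line through $s$ in direction $\theta$. Every point of the beam is within distance $a/2$ of the axis.

The *arrival direction* at $o$ is the direction of $s-o$. The charger *covers* $(o,\phi)$ if $o$ is in its beam and the arrival direction is within $b/2$ of $\phi$. It then delivers power $P(d)=\alpha/(d+\beta)^2$, where $d=\|o-s\|$. Powers from different chargers add.

We exclude $d=0$, where there is no arrival direction. Read literally, the formula in [1] would let a charger at distance zero cover all orientations at once.

TABLE I: Notations

| Symbol | Meaning |
|---|---|
| $a$, $b$ | Charging angle, receiving angle |
| $P_{th}$ | Power threshold |
| $\lambda$ | $P(0)/P(1)$ |
| $m$ | $\lceil P_{th}/P(0)\rceil$ |
| $L$ | $\log(4\pi/a)$; logarithms are to base 2 |
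| $G$ | $\sqrt{b/a}+L$ |
| $M(O)$ | Fewest chargers that give full utility |
| $M_k(O)$ | Fewest chargers that cover every device at least $k$ times |

### B. Charging Utility Model

A device receiving power $x$ has utility $\min(1,x/P_{th})$. The utility of a placement is the average over $o\in O$ and a uniformly random $\phi$. *Full utility* means that this average is 1.

At each point, the orientations receiving less than $P_{th}$ form an open set. Full utility therefore means that every device receives at least $P_{th}$. This requires $m$ covering chargers, and $\lceil\lambda\rceil m$ suffice. Hence

$$M_m(O)\le M(O)\le 2\lambda m\,M_1(O).\tag{1}$$

### C. Problem Formulation

A *contraction* is a map $f:O\to\mathbb R^2$ with $\|f(p)-f(q)\|\le\|p-q\|$ for all $p,q\in O$. Our task is to determine

$$\rho=\sup_{O,f}\frac{M(f(O))}{M(O)}.$$

The identity map shows that $\rho\ge1$.

Unless stated otherwise, we assume $b\le\pi-\gamma$ for a fixed $\gamma>0$. We write $x\lesssim y$ for $x=O(y)$. Implied constants may depend on $\gamma$, but not on $a$, $b$, the power parameters or the points.

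## IV. Solution

In this section, we prove $\rho\lesssim\lambda G$ in three steps. First, we find a sparse subset $X\subseteq O$ such that every contraction of $O$ can be covered by $O(|X|/b)$ chargers. Second, we prove an incidence bound for sparse sets. Third, we deduce that covering $X$ takes $\Omega(|X|/(bG))$ chargers.

### A. Area Discretization

The two lemmas of this subsection hold for all $b\in(0,2\pi]$, with absolute constants.

***Lemma** 4.1:* Suppose that $O$ lies in a disk of radius $1/4$, and that from each point of the concentric circle of radius $1/2$, some $J$ beams together contain $O$. Then $M_1(O)\le\lceil4\pi/b\rceil J$. In particular, a set in a disk of radius $r\le2$ has $M_1\lesssim(1+r/a)/b$.

*Proof:* Choose $\lceil4\pi/b\rceil$ equally spaced sites on the circle and place $J$ such chargers at each. Consecutive sites are at most $b/4$ apart along the circle, and the circle is at distance at least $1/4$ from $O$. So consecutive arrival directions at any $o\in O$ differ by at most $b$, and every orientation is covered.

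A concentric disk of radius $r\le1/4$ subtends an angle $O(r)$ at each site, so we may take $J\lesssim1+r/a$. A disk of radius at most 2 is covered by $O(1)$ disks of radius $1/4$. ■

Let $\delta$ be the power of two with $a/16<\delta\le a/8$. A *square* means a half-open dyadic square whose side is between $\delta$ and 1.

***Definition** 4.1:* A set $X$ is *sparse* if $|X\cap Q|\le\operatorname{side}(Q)/\delta$ for every square $Q$.

The next argument is the standard discrete form of Frostman's lemma.

***Lemma** 4.2:* If $X$ is an inclusion-maximal sparse subset of $O$, then $M_1(f(O))\lesssim|X|/b$ for every contraction $f$.

*Proof:* Call $Q$ *tight* if $|X\cap Q|=\operatorname{side}(Q)/\delta$. Each point of $X$ lies in a tight square of side $\delta$. Each point of $O\setminus X$ lies in a tight square by maximality. So the maximal tight squares cover $O$, and they are disjoint.

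For each such $Q$, the set $f(O\cap Q)$ lies in a disk of radius $\sqrt2\operatorname{side}(Q)$. By Lemma 4.1, it can be covered by $O(\operatorname{side}(Q)/(\delta b))=O(|X\cap Q|/b)$ chargers. Summing over $Q$ proves the lemma. ■

### B. An Incidence Bound for Sparse Sets

In this subsection, constants depend only on the number $K$ below.

***Theorem** 4.1:* Let $0<w\le1$ and $0<h\le1/8$, and let $\mu$ be a positive integer. Let $X\subset[0,1]^2$ be a set of $n\ge1$ points with at most $Kr/w$ points in every disk of radius $r\ge w$. Let $\mathcal L$ be a finite multiset of lines. Suppose that for every $p\in X$ and every closed interval $I\subseteq[0,1]$ of length $h$, at least $\mu$ lines of $\mathcal L$ have slope in $I$ and pass within vertical distance $w$ of $p$. Then

$$|\mathcal L|\gtrsim\frac{\mu n/h}{\sqrt{nh}+\log(2/w)}.$$

*1) Preliminaries:* Put $\Lambda=\log(2/w)$ and $\ell=w/h$, and let $\pi_\sigma(x,y)=y-\sigma x$. For $p,q\in X$, write $\Delta=(\Delta_x,\Delta_y)=q-p$ and $d=\|\Delta\|$. We read $\min(1,u/0)$ as 1.

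If $|\pi_\sigma\Delta|\le u$ for some $\sigma\in[0,1]$, then $d\le2|\Delta_x|+u$. If also $d\ge2u$, then $|\Delta_x|\ge d/4$. Consequently,

$$\{\sigma\in[0,1]:|\pi_\sigma\Delta|\le u\}\text{ is an interval of length }O(\min(1,u/d)).\tag{2}$$

Fix $p$ and let $w\le r\le r'$. Summing over dyadic annuli around $p$ gives

$$\sum_{q:\,d\le r}\min\Big(1,\frac wd\Big)\lesssim\log\frac{2r}w,\qquad\sum_{q:\,r<d\le r'}\frac wd\lesssim\log\frac{2r'}r,\qquad\sum_{q:\,d>r}\frac1{d^2}\lesssim\frac1{wr}.\tag{3}$$

***Definition** 4.2:* For $t\ge1$, the *long* and *short neighborhoods* of $p$ at slope $\sigma$ are

$$N_t(p,\sigma)=\{q\in X:|\Delta_x|\le t\ell,\ |\pi_\sigma\Delta|\le tw\},$$

$$S_t(p,\sigma)=\{q\in X:|\Delta_x|\le\ell,\ |\pi_\sigma\Delta|\le tw\}.$$

Let $v_t(p,\sigma)$ be the largest number of points of $S_t(p,\sigma)$ whose values under $\pi_\sigma$ differ pairwise by more than $8w$.

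***Definition** 4.3:* Let $t_0$ be a power of 32, to be fixed below. The *scale* $t(p,\sigma)$ is the least $t\in\{t_0,32t_0,32^2t_0,\dots\}$ with $|N_{32t}(p,\sigma)|\le t^2$.

*2) Spread at the Chosen Scale:* Choose $p$ uniformly from $X$. Independently, choose $\sigma$ with density $\omega(\sigma)=(4-16|\sigma-1/4|)_+$. This density is supported on $[0,1/2]$, is at most 4, and is 16-Lipschitz on $\mathbb R$.

***Lemma** 4.3:* There are constants $t_0$ and $c>0$, and a number $T\lesssim\Lambda$, such that with probability at least $1/2$ the scale $t=t(p,\sigma)$ satisfies $t\le T$ and $v_t(p,\sigma)\ge ct$.

*Proof:* First, we bound the scale. By (2) and (3), $\mathbb E|N_{32t}|\lesssim t\Lambda$ for each fixed $t$. Thus $\Pr[|N_{32t}|>t^2]\lesssim\Lambda/t$. For any constant $t_0$, the sequence of scales therefore has a term $T\lesssim\Lambda$ with $\Pr[t(p,\sigma)>T]\le1/4$.

Second, fix a term $t>t_0$ of the sequence. A point of $N_t\setminus S_t$ has $\ell<d\le3t\ell$. By (2) and (3), $\mathbb E|N_t\setminus S_t|\lesssim t\log t$, and so

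$$\Pr\big[|N_t\setminus S_t|\ge t^2/2048\big]\lesssim\frac{\log t}t.\tag{4}$$

Third, we prove a variance estimate for the same $t$. In the coordinates $(x,\pi_\sigma)$, partition the plane into a grid of half-open *boxes* of width $\ell$ and height $tw$. Keep the columns fixed, and shift the grid in the second coordinate by an independent uniform amount in $[0,tw)$. Divide each box into $t$ *cells* of height $w$. If the cells of a box $B$ contain $n_1,\dots,n_t$ points of $X$, put

$$V_B=\sum_in_i^2-\frac1t\Big(\sum_in_i\Big)^2\ge0.$$

Averaging over the shift gives

$$\mathbb E\sum_BV_B=\sum_{p,q}\mathbb E_\sigma\,g(\pi_\sigma\Delta),\qquad g(u)=\Big(1-\frac{|u|}w\Big)_+-\frac1t\Big(1-\frac{|u|}{tw}\Big)_+,$$

where the sum runs over ordered pairs in the same column, including $p=q$.

If $d\le2tw$, then (2) gives $\mathbb E g\lesssim\min(1,w/d)$. If $d>2tw$, then $\mathbb Eg=0$ unless $|\Delta_x|\ge d/4$. In that case, the function $\sigma\mapsto g(\pi_\sigma\Delta)$ has integral zero over $\mathbb R$ and $L^1$-norm at most $2w/|\Delta_x|$. It is supported within $tw/|\Delta_x|$ of $\sigma^*=\Delta_y/\Delta_x$. Replacing $\omega(\sigma)$ by $\omega(\sigma)-\omega(\sigma^*)$ in the expectation gives $|\mathbb Eg|\lesssim tw^2/d^2$. By (3),

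$$\mathbb E\sum_BV_B\lesssim n\log t.\tag{5}$$

Fourth, let $c_1=1/(102\cdot2048^2)$. Given $\sigma$, call $p$ *exceptional for $t$* if

$$t(p,\sigma)=t,\qquad|N_t\setminus S_t|<t^2/2048,\qquad v_t<c_1t.$$

For such a point, minimality of the scale gives $|N_t|>(t/32)^2$, so $|S_t|>t^2/2048$. The set $\pi_\sigma(S_t)$ is covered by $v_t$ intervals of length $16w$, and $S_t$ meets at most three columns. Hence $S_t$ lies in at most $51c_1t$ cells.

The boxes meeting $S_t$ contain at most $t^2$ points of $X$ in total, because all these points lie in $N_{32t}$. By the Cauchy–Schwarz inequality,

$$\sum_{B:\,B\cap S_t(p,\sigma)\ne\emptyset}V_B\ge\frac{(t^2/2048)^2}{51c_1t}-\frac{(t^2)^2}t=t^3.$$

If one box meets both $S_t(p,\sigma)$ and $S_t(p',\sigma)$, then $p'\in N_{3t}(p,\sigma)$. So each box occurs in this sum for at most $t^2$ exceptional points. There are therefore at most $t^{-1}\sum_BV_B$ exceptional points. By (5),

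$$\Pr[p\text{ is exceptional for }t]\lesssim\frac{\log t}t.\tag{6}$$

Finally, choose $t_0$ so large that the probabilities in (4) and (6), summed over all terms $t>t_0$, total at most $1/4$. Outside these events, a scale $t>t_0$ has $v_t\ge c_1t$. At scale $t_0$ we have $v_{t_0}\ge1$, since $p\in S_{t_0}$. The lemma follows with $c=\min(c_1,1/t_0)$. ■

*3) Proof of Theorem 4.1:* Call $(p,\sigma)$ *good* if $\sigma\in[0,1/2]$ and the conclusion of Lemma 4.3 holds. Since $\omega\le4$, the measures of the sets of good slopes, summed over $p$, total at least $n/8$. By averaging, some translate $\Sigma$ of $4h\mathbb Z$ has at least $n/(32h)$ good pairs $(p,\sigma)$ with $\sigma\in\Sigma$. We use only these pairs. Their *bands* $[\sigma,\sigma+3h]$ lie in $[0,1]$ and are disjoint for distinct $\sigma$.

**Candidates.** Let $(p,\sigma)$ be good, with scale $t$. Consider the lines of $\mathcal L$ that pass within vertical distance $w$ of a point of $S_t(p,\sigma)$. Call such a line *left* if its slope is in $[\sigma,\sigma+h]$, and *right* if its slope is in $[\sigma+2h,\sigma+3h]$. A *candidate* of $(p,\sigma)$ is a pair consisting of a left line and a right line.

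If a line with slope in the band passes within vertical distance $w$ of both $q,q'\in S_t$, then

$$|\pi_\sigma(q-q')|\le2w+3h\cdot2\ell=8w.$$

There are thus at least $\mu v_t$ left lines and at least $\mu v_t$ right lines, and so at least $(c\mu t)^2$ candidates.

Every left or right line $y=\tau x+z$ satisfies

$$|z-\pi_\tau p|\le w+tw+3h\ell\le5tw.\tag{7}$$

Suppose that a good pair $(p',\sigma)$ of scale at most $t$ shares a candidate with $(p,\sigma)$. By (7), $|\pi_\tau(p'-p)|\le10tw$ at both slopes $\tau$ of that candidate. These slopes differ by at least $h$, so the $x$-coordinates of $p$ and $p'$ differ by at most $20t\ell$. Using the left slope, we then get $|\pi_\sigma(p'-p)|\le30tw$. Hence

$$p'\in N_{32t}(p,\sigma).\tag{8}$$

**The graph.** We build a multigraph on the vertex set $\mathcal L$. Process the good pairs in order of increasing scale. Each good pair adds $\mu^2$ edges, one at a time, always on a candidate that currently carries the fewest edges.

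While a good pair of scale $t$ is processed, its candidates carry at most $\mu^2t^2$ edges in total, by (8) and Definition 4.3. So every edge multiplicity is at most $c^{-2}+1$. Keeping one edge from each parallel class leaves a simple graph with

$$e\gtrsim\mu^2n/h$$

edges. Each good pair owns at most $\mu^2$ of them.

**Crossings.** Draw the line $y=\tau x+z$ as the point $(\tau,z)$, and draw edges as straight segments. By (7) and convexity, an edge owned by $(p,\sigma)$ lies in

$$\{(\tau,z):\sigma\le\tau\le\sigma+3h,\ |z-\pi_\tau p|\le5Tw\}.$$

Edges owned by $(p,\sigma)$ and $(q,\sigma')$ can meet only if $\sigma=\sigma'$ and $|\pi_\tau\Delta|\le10Tw$ somewhere in that band. For given $p$ and $q$, (2) shows that this happens in $O(1+h^{-1}\min(1,Tw/d))$ bands. By (3), the number $\chi$ of pairs of edges that meet satisfies

$$\chi\lesssim\mu^4\big(n^2+n\Lambda^2/h\big).$$

A sufficiently small perturbation puts the vertices in general position and keeps disjoint segments disjoint. The resulting drawing has at most $\chi$ crossings.

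The crossing lemma [16] states that every drawing of a simple graph with $V$ vertices and $e\ge4V$ edges has $\Omega(e^3/V^2)$ crossings. So either $|\mathcal L|>e/4\gtrsim\mu n/h$, or

$$|\mathcal L|^2\gtrsim\frac{e^3}\chi\gtrsim\frac{(\mu n/h)^2}{nh+\Lambda^2}.$$

Both cases give the theorem. ■

### C. From Lines to Chargers

***Lemma** 4.4:* Every finite sparse set $X$ satisfies $M_k(X)\gtrsim k|X|/(bG)$ for all $k\ge1$.

*Proof:* A beam meets at most nine squares of side 1. We may therefore treat these squares separately and assume $X\subset[0,1]^2$. Then $n=|X|\le16/a$.

Take a placement that covers every device $k$ times. At each point of $X$, every closed arc of length $b$ contains the arrival directions of at least $k$ chargers whose beams contain that point. Let $a_0=\min(\gamma/4,1/100)$.

Case I: $a\ge a_0$. Here $n\lesssim1$, and a single point already needs $2\pi k/b$ chargers.

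Case II: $a<a_0$ and $b\ge1/100$. Fix $p\in X$ and a charger whose beam contains $p$, with arrival direction $\psi$. At least $k$ chargers cover $(p,\psi+\pi/2)$. Each of their axes makes an angle of at least $\gamma/2-a\ge\gamma/4$ with the axis of the first charger. Thus $p$ lies in at least $k^2$ ordered pairs of beams whose axes meet at angle at least $\gamma/4$.

Two such beams intersect in a set of diameter $O(a)$, which contains $O(1)$ points of $X$. Hence $M_k(X)^2\gtrsim k^2n$. This suffices, because $bG\gtrsim a^{-1/2}\gtrsim\sqrt n$.

Case III: $a<a_0$ and $b<1/100$. Put $\bar a=\max(a,b)$ and

$$w=a,\qquad h=4\bar a,\qquad\mu=\lceil k\bar a/(3b)\rceil.$$

A slope interval $I\subseteq[0,1]$ of length $h$ corresponds to an arc of directions of length at least $2\bar a$. Its middle subarc of length $\bar a$ contains at least $\bar a/(3b)$ disjoint closed arcs of length $b$. So each $p\in X$ lies in at least $\mu$ beams with arrival directions in this subarc.

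The axes of these beams have slopes in $I$ and pass within vertical distance $\sqrt2\,a/2\le w$ of $p$. Sparsity gives the disk condition of Theorem 4.1 with an absolute constant $K$. Since $nh\lesssim1+b/a$, the theorem gives $M_k(X)\gtrsim kn/(bG)$. ■

### D. Theoretical Analysis

***Theorem** 4.2:* If $b\le\pi-\gamma$, then $\rho\lesssim\lambda G$.

*Proof:* Let $X$ be a maximal sparse subset of $O$. By (1) and Lemmas 4.2 and 4.4,

$$M(f(O))\le2\lambda m\,M_1(f(O))\lesssim\frac{\lambda m|X|}b\lesssim\lambda G\,M_m(X)\le\lambda G\,M(O).\qquad■$$

## V. Worst-Case Topologies

In this section, we show that both terms of $G$ are necessary. If $a$ is bounded below, then $G\lesssim1\le\rho$. We may therefore assume that $a$ is sufficiently small, and in particular that $a\le\gamma/4$.

### A. The Contracted Topology

Both constructions contract onto equally spaced collinear points.

***Lemma** 5.1:* If $Z$ consists of $N$ collinear points with spacing $\Omega(a)$, then $M_k(Z)\gtrsim kN/b$.

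*Proof:* Consider the devices whose orientations are within $\gamma/4$ of a fixed normal to the line. If a charger covers one of them, its axis makes an angle of at least $\gamma/4-a/2\ge\gamma/8$ with the line. Its beam then contains $O(1)$ points of $Z$, and at each it covers orientations of measure at most $b$. The total measure to be covered, with multiplicity, is $kN\gamma/2$. ■

### B. A Lattice

***Lemma** 5.2:* There are a set $O$ and an orthogonal projection $f$ with $M_k(f(O))\gtrsim k\sqrt{b/a}\,M_1(O)$ for all $k$.

*Proof:* Let $n=\lfloor a^{-1/2}\rfloor$ and $O=\{(i,j)/(8n):0\le i,j<n\}$. Projection onto the direction $(n,1)$ gives $n^2$ points with spacing $1/(8n\sqrt{n^2+1})\ge a/16$. By Lemma 5.1, $M_k(f(O))\gtrsim kn^2/b$. It remains to show that $M_1(O)\lesssim nb^{-3/2}$.

Divide $[0,1]$ into $J=\lceil2/b\rceil$ equal closed intervals. Let $q_j$ be the least denominator of a fraction in the $j$th interval. We need the known estimate $\sum_jq_j\lesssim J^{3/2}$ [17], and include a short proof.

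Suppose that $q_j>Q\ge1$. By Dirichlet's theorem, the midpoint of the $j$th interval is within $1/(qQ)$ of a fraction with denominator $q\le Q$. This fraction lies outside the interval, so $q<2J/Q$. For each such $q$ there are $O(q)$ relevant fractions, and each is this close to $O(J/(qQ))$ midpoints. Thus $O(J^2/Q^2)$ indices have $q_j>Q$, and

$$\sum_jq_j\lesssim J+\sum_{Q\ge1}\min(J,J^2/Q^2)\lesssim J^{3/2}.$$

Regard the chosen fractions as slopes and apply the eight symmetries of the square. We obtain integer vectors $v$ with $\sum_v\|v\|_\infty\lesssim b^{-3/2}$ such that every closed arc of length $b$ contains the direction of one of them.

For each $v$, the set $O$ lies on at most $2n\|v\|_\infty$ lines parallel to $v$. On each line, choose a point $o\in O$ and place a charger at $o+v/(2\|v\|)$, facing $-v$. Since $O$ has diameter less than $1/4$, this charger reaches all points of $O$ on the line, with arrival direction $v$. These $O(nb^{-3/2})$ chargers cover every device. ■

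### C. A Twisted Progression

***Lemma** 5.3:* There are a set $O$ and a contraction $f$ with $M_k(f(O))\gtrsim kL\,M_1(O)$ for all $k$.

*Proof:* Let $n=\lfloor\log(1/a)\rfloor\ge8$, and let $u_j$ be the unit vector at angle $2\pi j/n$. For $\varepsilon\in\{0,1\}^n$, put

$$z(\varepsilon)=\sum_{j=1}^n\varepsilon_j2^{-j}u_j,\qquad x(\varepsilon)=\sum_{j=1}^n\varepsilon_j2^{-j}.$$

Let $O$ consist of the points $z(\varepsilon)/8$.

First, we show that $|x(\varepsilon)-x(\varepsilon')|\le C\|z(\varepsilon)-z(\varepsilon')\|$ for an absolute constant $C$. Let $\eta=\varepsilon-\varepsilon'$ have its first nonzero entry at index $i$, and assume $\eta_i=1$. Then

$$H:=x(\varepsilon)-x(\varepsilon')=2^{-n}+\sum_{j>i}(1+\eta_j)2^{-j},$$

$$Y:=u_i\cdot(z(\varepsilon)-z(\varepsilon'))=2^{-n}+\sum_{j>i}\Big(1+\eta_j\cos\frac{2\pi(j-i)}n\Big)2^{-j}.$$

All terms are nonnegative. For $j-i\le n/4$, the cosine is nonnegative, so the term of $H$ is at most twice the term of $Y$. The remaining terms of $H$, if there are any, total at most $4\cdot2^{-i-n/4}$. In that case the term $j=i+1$ gives $Y\gtrsim2^{-i}/n^2$. Since $n^22^{-n/4}$ is bounded, $H\lesssim Y$.

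So $f(z(\varepsilon)/8)=(x(\varepsilon)/(8C),0)$ is a well-defined contraction onto $2^n$ points with spacing $\Omega(a)$. By Lemma 5.1, $M_k(f(O))\gtrsim k2^n/b$.

Second, we show that from any point $s$ with $\|s\|=1/2$, some $O(2^n/n)$ beams together contain $O$. A *piece of level $i$* consists of the $2^{n-i}$ points with given first $i$ digits. Its *base* is the point whose remaining digits are zero.

Fix a piece of level $i_0=\lceil n/4\rceil$. The directions from $s$ to its points are within $O(2^{-i_0})=O(1/n)$ of one direction $\psi$. Choose $i$ with $i_0\le i\le i_0+\lceil n/2\rceil$ such that the direction of $u_i$ is within $2\pi/n$ of $\psi$ modulo $\pi$. Split the piece into pieces of level $i$.

For each of these and each $j>i$, the vector $u_j$ makes an angle $O((j-i)/n)$ with the line from $s$ to the base. The piece is at distance at least $3/8$ from $s$, so it subtends an angle

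$$O\Big(\sum_{j>i}2^{-j}\frac{j-i}n\Big)=O(2^{-i}/n).$$

It therefore lies in $O(1+2^{-i}/(na))$ beams. Since $n-i\ge n/4-2$, this is $O(2^{n-i}/n)$, or $O(1/n)$ beams per point. Summing over the pieces gives $O(2^n/n)$ beams.

By Lemma 4.1, $M_1(O)\lesssim2^n/(nb)$. Since $n\gtrsim L$, the lemma follows. ■

### D. The Price of Contraction

***Theorem** 5.1:* For every $\gamma>0$ there is a constant $C_\gamma$ such that, for all $A_s\in(0,2\pi]$, all $A_o\in(0,\pi-\gamma]$ and all thresholds $P_{th}>0$,

$$\frac1{C_\gamma\lambda}\left(\sqrt{\frac{A_o}{A_s}}+\log\frac{4\pi}{A_s}\right)\le\rho\le C_\gamma\lambda\left(\sqrt{\frac{A_o}{A_s}}+\log\frac{4\pi}{A_s}\right).$$

*Proof:* The upper bound is Theorem 4.2. By (1),

$$\frac{M(f(O))}{M(O)}\ge\frac{M_m(f(O))}{2\lambda m\,M_1(O)}.$$

The lower bound follows from whichever of Lemmas 5.2 and 5.3 gives more. ■

Taking $k=1$ in the lemmas shows that the worst-case ratio $M_1(f(O))/M_1(O)$ is $\Theta(G)$. This settles the same question for full-view camera coverage [3] of finite point sets, with effective angle $b/2\le(\pi-\gamma)/2$ and no power parameters.

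## VI. Discussion

Theorem 5.1 relies on every point being charged along two transversal lines. This can fail when $A_o\ge\pi$, or when there are too few chargers for full utility. Contraction is then much more costly. In this section $b$ is arbitrary and all constants are absolute.

***Lemma** 6.1:* There are a finite subset $O$ of a segment of length $1/2$ and an injective contraction $f$ such that every beam contains an $O(aL^3)$ fraction of $f(O)$.

*Proof:* We may assume that $a$ is small. Let $n=\lfloor\log(1/a)\rfloor$. For $x\in2^{-n}\mathbb Z\cap[0,1)$, put

$$y(x)=\sum_{l=0}^n2^{-l}\xi_{l,\lfloor2^lx\rfloor},$$

where the $\xi_{l,j}$ are independent and uniform on $[0,1]$. The polygonal path through the points $(x,y(x))$ has length at most $n+2$. Scale it by $1/(2n+4)$. Let $f(O)$ be its vertex set, and obtain $O$ by straightening the path. Then $f$ is a contraction.

Before scaling, a beam lies in $O(n)$ strips of width $2^{-n}$. It suffices to find an outcome in which every such strip contains $O(n^2)$ vertices.

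Fix a strip of slope $\sigma$ and width $O(2^{-n})$, and let $Z$ count its vertices. Let $Z_l$ be the expectation of $Z$ given the variables of levels at most $l$. It is a sum of contributions from the dyadic intervals of length $2^{-l}$.

Each contribution is at most a constant $C\ge1$. This is clear for $l=n$. For $l<n$, the unrevealed part of $y(x)$ lies in $[0,2^{-l}]$ and has density at most $2^{l+1}$. So only $O(1+2^{n-l}/(1+|\sigma|))$ vertices over the interval can enter the strip, each with probability $O(\min(1,(1+|\sigma|)2^{l-n}))$.

Given the levels below $l$, the contributions to $Z_l$ are independent and have total mean $Z_{l-1}$. Hence, for $0\le\tau\le1/C$,

$$\mathbb E\,e^{\tau Z_l}\le\mathbb E\,e^{(\tau+C\tau^2)Z_{l-1}}.$$

Start at $l=n$ with $\tau=1/(4Cn)$. Over $n$ steps the parameter at most doubles, and $Z_0\le C$. Thus $\mathbb E\,e^{Z/(4Cn)}\le2$, and $\Pr[Z>C'n^2]\le2e^{-C'n/(4C)}$.

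There is a family of $2^{O(n)}$ nonvertical strips of width $O(2^{-n})$ such that, within $[0,1]\times[0,2]$, every strip of width $2^{-n}$ lies in one of them. A union bound with a large constant $C'$ completes the proof. ■

**Wide receiving angles.** For fixed $A_o$, the exponent of $1/A_s$ in the price of contraction jumps from $1/2$ to 1 at $A_o=\pi$.

***Theorem** 6.1:* If $b\ge\pi$, then $1/(\lambda aL^3)\lesssim\rho\lesssim\lambda/a$.

*Proof:* Suppose that $O$ meets $J$ squares of side 1. Then $M(O)\ge mJ/9$, and a sparse subset has at most $J/\delta$ points. By (1) and Lemma 4.2, $M(f(O))\lesssim\lambda mJ/a$.

For the lower bound, take $O$ and $f$ from Lemma 6.1. One charger just beyond each end of the segment gives $M_1(O)\le2$, so $M(O)\le4\lambda m$. Every point of $f(O)$ must lie in $m$ beams, so $M(f(O))\gtrsim m/(aL^3)$. ■

**A fixed number of chargers.** Let $U_M(O)$ be the optimal utility with $M$ chargers, which is the objective of [1]. Points merged by a contraction are counted with multiplicity.

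***Theorem** 6.2:* For all $a,b\in(0,2\pi]$,

$$\frac a\lambda\lesssim\inf_{M,O,f}\frac{U_M(f(O))}{U_M(O)}\lesssim\lambda aL^3.$$

*Proof:* Let $u=\min(1,P(0)/P_{th})$. A single covering charger gives a device utility between $u/\lambda$ and $u$. The upper bound follows from Lemma 6.1 with $M=1$.

For the lower bound, take any placement for $O$. If $o$ lies in $k_o$ beams, concavity shows that its expected utility is at most $\min(1,k_oub/(2\pi))$.

The points of $O$ in one beam are mapped into a disk of radius 2. Replace each charger, independently, by one with a uniform position in the concentric disk of radius 3 and a uniform orientation. If $o$ was in the old beam, the new charger covers any given device at $f(o)$ with probability $ab/(36\pi^2)$.

For independent variables $Y_i\in[0,1]$,

$$\mathbb E\min\Big(1,\sum_iY_i\Big)\ge1-\prod_i(1-\mathbb EY_i)\ge\frac12\min\Big(1,\sum_i\mathbb EY_i\Big).$$

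So the expected utility at $f(o)$ is at least $\frac12\min(1,k_ouab/(36\pi^2\lambda))$. This is at least $a/(36\pi\lambda)$ times the old utility at $o$. Averaging over $o$ completes the proof. ■

**Scope.** These are worst-case results, and they do not contradict the simulations of [1] for Gaussian positions and wide beams. We have not determined the optimal dependence on $\lambda$, the behavior as $A_o$ increases to $\pi$, or the correct power of $L$ in Theorems 6.1 and 6.2.

## VII. Conclusion

Moving devices closer together can increase the number of directional chargers they need. For a bounded power ratio and $A_o\le\pi-\gamma$, the worst-case increase is $\Theta(\sqrt{A_o/A_s}+\log(4\pi/A_s))$. A lattice accounts for the first term and a Kakeya-type set for the second. The incidence bound of Theorem 4.1 shows that no topology is worse by more than a constant factor.
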